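\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{How Many Pseudoskeletons Are Needed to Cover All Fields?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A zero--one matrix has a pseudoskeleton (CUR) decomposition over every field, but the rows and columns that work depend on the field. We study how many choices are needed, in the worst case, so that every field has one that works. For rank $r$ and cores of side at most $r$, the number lies between $(\frac18-o(1))r$ and $(\frac12+o(1))r$. For Chidori decompositions of zero--one tensors with $n$ modes it has order $r\sqrt n$, provided $n$ is polynomially bounded in $r$. If cores of side $\lambda r$ are allowed, with $\lambda>1$ fixed and not an integer, and $n$ is at most a small power of $r$, the order falls to $n^{1/\lceil\lambda\rceil}\log r/\log(n\log r)$. This saving relies on generalized inverses: with Moore--Penrose inverses, some matrices need order $r$ choices however large the cores may be.
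\end{abstract}

\maketitle

\section{Introduction}

A pseudoskeleton decomposition \cite{GTZ} rebuilds a matrix $A$ from some of its columns $C$, some of its rows $R$, and their intersection $U$, called the core. The exact decompositions of real and complex matrices were characterized in \cite{HH}, and those of tensors in \cite{CHHN}. Hamm \cite{Hamm} extended these results to all fields by replacing the Moore--Penrose inverse with an arbitrary generalized inverse $U^\sim$. In particular, $A=CU^\sim R$ holds over a field exactly when $U$ and $A$ have the same rank over that field.

A matrix of zeros and ones can be read over every field, so one may hope for a stronger statement in which the rows and columns do not depend on the field, or come from a short list. Some restriction on the entries is needed. If $P$ is a product of distinct primes, then the row $(P/p)_{p\mid P}$ has rank one over every field, but each prime factor of $P$ requires a different column. For zero--one matrices, the length of the list can be bounded in terms of the rank alone.

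We show that the list must nevertheless be long, and we find its order of growth. Consider zero--one matrices of rational rank at most $r$, and zero--one tensors with $n$ modes whose unfoldings have rational rank at most $r$. With at most $r$ indices in each mode, matrices require $\Theta(r)$ choices in the worst case. Tensors require $\Theta(r\sqrt n)$ choices when $n$ is polynomially bounded in $r$. Oversampling changes the dependence on both parameters. With $\lambda r$ indices in each mode, for a fixed nonintegral $\lambda>1$ and $n$ at most a small power of $r$, the answer is
\[
\Theta\left(\frac{n^{1/\lceil\lambda\rceil}\log r}{\log(n\log r)}\right).
\]
Thus the exponent of $n$ drops each time $\lambda$ passes an integer. We also treat smaller amounts of oversampling. If the core is required to have a Moore--Penrose inverse, then the count for matrices stays at $\Theta(r)$ under any amount of oversampling, so the generalized inverses of \cite{Hamm} give a quantitative gain. All of our examples have the same (multilinear) rank over every field.

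The closest earlier work that we know concerns a single set of columns. Aliev, Averkov, De Loera, and Oertel \cite{AADO} and Dubey and Liu \cite{DL} bound the number of columns needed to generate the column lattice of an integer matrix. Their bounds imply that one choice of $O(r\log r/\log\log r)$ rows and columns of a zero--one matrix works over every field. The row $(P/p)_{p\mid P}$ underlies the extremal example in \cite{DL}, and we use it in Lemma \ref{LEM:Selector}. Those papers do not address smaller cores, for which several choices are needed. Our constructions also encode large integers in small zero--one matrices, a subject studied in \cite{AV,Shah}. Encodings of a prescribed integer $N$ by matrices of order $O(\log N/\log\log N)$ appear in \cite{Den}. We prove the version that we need from scratch, using the classical nets of lines in an affine plane \cite{Bruck}.

Section \ref{SEC:Prelim} fixes notation. Section \ref{SEC:Matrix} treats matrices, first without oversampling and then with Moore--Penrose inverses. Section \ref{SEC:Tensor} treats tensors and oversampling together.

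\section{Preliminaries}\label{SEC:Prelim}

We call a matrix or tensor \emph{binary} if its entries are $0$ or $1$, and we exclude the trivial problem of decomposing the zero matrix or tensor. The rank of an integer matrix over a field depends only on the characteristic. We write $\rank_p$ for the rank over $\F_p$; it is at most the rank over $\Q$. The symbol $\Id$ denotes an identity matrix, $\oplus$ denotes a block diagonal sum, and logarithms are natural.

A \emph{generalized inverse} of $U$ is any matrix $U^\sim$ with $UU^\sim U=U$. We use the following part of Hamm's characterization.

\begin{theorem}[{\cite[Theorem 3.1]{Hamm}}]\label{THM:Hamm}
Let $A$ be a matrix over a field, and put $C=A(:,J)$, $R=A(I,:)$, and $U=A(I,J)$. These conditions are equivalent:
\begin{enumerate}[(i)]
\item $\rank U=\rank A$;
\item $\rank C=\rank R=\rank A$;
\item $A=CU^\sim R$ for some, or equivalently for every, generalized inverse $U^\sim$.
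\end{enumerate}
\end{theorem}

\begin{definition}
A \emph{skeleton} of a binary matrix is a pair $(I,J)$ of sets of row and column indices. Its \emph{size} is $\max\{|I|,|J|\}$. It is \emph{exact} over a field if the conditions of Theorem \ref{THM:Hamm} hold there, and it \emph{serves} a prime $p$ if it is exact over $\F_p$. A \emph{cover} is a list of skeletons such that over each field at least one of them is exact.

For $s\geq r$, let $\kappa_2(r,s)$ be the least $t$ such that every binary matrix of rational rank at most $r$ has a cover by at most $t$ skeletons of size at most $s$.
\end{definition}

By Hadamard's inequality, a binary matrix of order at most $r$ has determinant at most $r^{r/2}$ in absolute value. We also use standard estimates for primes (see \cite{RS}). For $x\geq1$ there is a prime in $[x,2x]$. For $y\geq2$ there are at most $2y/\log y$ primes up to $y$. The $t$-th prime is $t^{1+o(1)}$, and it is at most $t^2$ when $t\geq2$.

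\section{Covers of Matrices}\label{SEC:Matrix}

Our first result determines the length of a cover when no oversampling is allowed.

\begin{theorem}\label{THM:Matrix}
As $r\to\infty$,
\[
\left(\tfrac18-o(1)\right)r\;\leq\;\kappa_2(r,r)\;\leq\;\left(\tfrac12+o(1)\right)r.
\]
The lower bound holds for a binary matrix of order $r+1$ that has rank $r$ over every field.
\end{theorem}

In other words, the $r\times r$ minors of this matrix have greatest common divisor one, yet any collection of fewer than $(\frac18-o(1))r$ of them has a common prime factor. Its Smith normal form has only zeros and ones, so it even has a single integer generalized inverse that is valid over all fields.

\subsection{Building blocks}

The first lemma realizes a sparse integer matrix as a Schur complement in a slightly larger binary matrix.

\begin{lemma}\label{LEM:Binary}
Let $S$ be a matrix with $\rho$ rows and entries in $\{-B,\dots,0,1\}$, where $B$ is an integer with $1\leq B\leq\sqrt\rho$. Suppose that the rows are divided into $c$ classes, and that each column has at most one nonzero entry in each class. Then there are binary matrices $X$ and $Y$, where $X$ has $\ell\leq2cB\sqrt\rho$ columns and $Y$ has $\ell$ rows, such that
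\[
\widehat S:=\begin{bmatrix}S+XY&X\\ Y&\Id_\ell\end{bmatrix}
\]
is binary. Moreover,
\begin{equation}\label{EQN:Reduce}
\begin{bmatrix}\Id&-X\\0&\Id\end{bmatrix}\widehat S=\begin{bmatrix}S&0\\ Y&\Id\end{bmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
Choose a prime $Q\in[\sqrt\rho,2\sqrt\rho]$. Fix a class $V$ of rows and identify it with a subset of the plane $\F_Q^2$. Let $X_V$ be the incidence matrix between $V$ and the $BQ$ lines with slopes $0,\dots,B-1$. These slopes are distinct because $B\leq Q$.

Define $Y_V$ column by column. If a column of $S$ has a negative entry $-b$ at $v\in V$, the corresponding column of $Y_V$ is the indicator vector of the $b$ lines through $v$ with slopes $0,\dots,b-1$. Otherwise it is zero. In the first case the $b$ lines meet only at $v$, so the column of $X_VY_V$ equals $b$ at $v$ and is binary elsewhere. Hence $S(V,:)+X_VY_V$ is binary.

Let $X$ be the block diagonal sum of the $X_V$, with its rows in the order of those of $S$, and obtain $Y$ by stacking the $Y_V$. Then $\ell=cBQ$. Multiplying out gives \eqref{EQN:Reduce}.
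\end{proof}

\begin{definition}
Let $N\geq2$ and $a\geq1$ be integers. An \emph{$(N,a)$-block} is a square binary matrix $M$ with the following properties.
\begin{enumerate}[(i)]
\item The nullity of $M$ is $a$ over fields in which $N=0$, and is zero over all other fields.
\item For some binary matrix $Z$ with $a$ columns, $\begin{bmatrix}M&Z\end{bmatrix}$ has full row rank over every field.
\end{enumerate}
\end{definition}

\begin{lemma}\label{LEM:Block}
Let $a,m,B,N$ be positive integers with $2\leq B\leq\sqrt{am}$ and $2\leq N<B^m$. Then there is an $(N,a)$-block of order at most $am+6B\sqrt{am}\leq7am$.
\end{lemma}

\begin{proof}
Write $N=\sum_{j=0}^{m-1}\nu_jB^j$ in base $B$. Define a matrix $H$, with rows and columns indexed by $0,\dots,m-1$, by
\begin{equation}\label{EQN:H}
(Hx)_0=-\sum_{j=0}^{m-1}\nu_jx_j,\qquad (Hx)_j=x_j-Bx_{j-1}\quad(1\leq j<m).
\end{equation}
Over any field, rows $1,\dots,m-1$ are independent, and their common kernel is spanned by $v=(1,B,\dots,B^{m-1})^T$. Also $Hv=-Ne_0$. Thus $H$ has nullity one if $N=0$ in the field and nullity zero otherwise, and $\begin{bmatrix}H&e_0\end{bmatrix}$ always has full row rank.

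Let $S$ be the sum of $a$ copies of $H$. Divide its rows into three classes according to whether their index in $H$ is zero, odd, or positive and even. Lemma \ref{LEM:Binary} applies, and we take $M=\widehat S$. Let the columns of $Z$ be the unit vectors at the $a$ copies of row $0$. The invertible row operation in \eqref{EQN:Reduce} fixes $Z$, so both required properties follow from those of $H$.
\end{proof}

Next we join several blocks so that the columns which may be discarded depend on the field.

\begin{lemma}\label{LEM:Separate}
Let $N_1,\dots,N_h$ be pairwise coprime. For each $g$, let $M_g$ be an $(N_g,a)$-block with associated matrix $Z_g$. Then
\[
G=\begin{bmatrix}M_1&&&Z_1\\&\ddots&&\vdots\\&&M_h&Z_h\end{bmatrix}
\]
has full row rank over every field.

Let $A=G\oplus A'$, where $A'$ is binary and has full column rank over every field. If a skeleton of $A$ omits a column, then all the prime factors of $N_1\cdots N_h$ that it serves divide the same $N_g$.
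\end{lemma}

\begin{proof}
Over any field, at most one $M_g$ is singular. The columns of the nonsingular blocks span the coordinates of those blocks. If $M_g$ is singular, then $\begin{bmatrix}M_g&Z_g\end{bmatrix}$ has full row rank. This proves the first claim, and so the kernel of $G$ always has dimension $a$.

Let $p\mid N_g$. Over $\F_p$ the kernel of $M_g$ already has dimension $a$. Therefore every vector in the kernel of $A$ is supported on the columns of $M_g$. Suppose that a skeleton serving $p$ omits column $j$. Then this column is a combination of the others over $\F_p$, so some kernel vector is nonzero at $j$. Hence $j$ is a column of $M_g$, and $j$ determines $g$.
\end{proof}

Giving each prime its own block would be too costly. By Hadamard's inequality, a block for one prime near $r$ has order $\Omega(\log r/\log\log r)$. In contrast, Lemma \ref{LEM:Block} handles a product of $\sqrt r$ such primes at constant cost per prime. We therefore separate groups of primes by means of the columns, and separate the primes within a group by means of the rows.

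\begin{lemma}\label{LEM:Grid}
Arrange $h^2$ distinct primes in an $h\times h$ array. Let $N_1,\dots,N_h$ be the products along its rows, and let $N_1',\dots,N_h'$ be the products along its columns. Suppose that there are $(N_g,a)$-blocks and $(N_g',a)$-blocks, $1\leq g\leq h$, whose orders sum to at most $\rho$. Then some binary matrix of order $\rho+a$ has rank $\rho$ over every field, and each of its skeletons of size less than $\rho+a$ serves at most one prime of the array.
\end{lemma}

\begin{proof}
Form $G$ and $G'$ from the two families of blocks as in Lemma \ref{LEM:Separate}. Put
\begin{equation}\label{EQN:A}
A=G\oplus(G')^T\oplus\Id,
\end{equation}
where the possibly empty identity summand brings the rank to $\rho$. Then $A$ has order $\rho+a$, so a skeleton of smaller size omits both a column and a row. By Lemma \ref{LEM:Separate} for $A$, the primes of the array that it serves lie in one row of the array. By the same lemma for $A^T$, they lie in one column.
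\end{proof}

\subsection{Proof of Theorem \ref{THM:Matrix}}

\begin{proof}[Proof of Theorem \ref{THM:Matrix}]
For the upper bound, take a rationally nonsingular submatrix $U$ of largest order. Its skeleton is exact over every field in which $\det U\neq0$. For each prime $p\mid\det U$, add the skeleton of a largest submatrix that is nonsingular over $\F_p$. This gives a cover. If there are $t$ such primes, then $t!\leq|\det U|\leq r^{r/2}$, whence $t\leq(\frac12+o(1))r$.

For the lower bound, fix $0<\eps<1$ and let $h=\lfloor\sqrt{(1-\eps)r/8}\rfloor$. Arrange the first $h^2$ primes in an array. The largest of them, $y$, satisfies $\log y=(2+o(1))\log h$. Set
\begin{equation}\label{EQN:Param}
B=\left\lfloor\frac{\sqrt h}{\log h}\right\rfloor,\qquad
m=\left\lfloor\frac{h\log y}{\log B}\right\rfloor+1=(4+o(1))h.
\end{equation}
Each row or column product $N$ satisfies $N\leq y^h<B^m$. For large $r$, Lemma \ref{LEM:Block} gives an $(N,1)$-block of order at most $m+6B\sqrt m=(4+o(1))h$. The $2h$ orders sum to at most $(8+o(1))h^2\leq r$. Lemma \ref{LEM:Grid}, with $\rho=r$ and $a=1$, now gives $\kappa_2(r,r)\geq h^2$. Since $\eps$ was arbitrary, the theorem follows.
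\end{proof}

\subsection{Moore--Penrose inverses}

Over an arbitrary field, a Moore--Penrose inverse of $U$ is a matrix $U^\dagger$ such that $UU^\dagger U=U$, $U^\dagger UU^\dagger=U^\dagger$, and both $UU^\dagger$ and $U^\dagger U$ are symmetric. It can fail to exist because of isotropic vectors, that is, nonzero $z$ with $z^Tz=0$ \cite{Pearl}.

Let $\kappa^\dagger(r)$ be the least $t$ such that every binary matrix $A$ of rational rank at most $r$ has a list of at most $t$ skeletons, \emph{of unrestricted size}, with the following property: over each field, $U^\dagger$ exists and $A=CU^\dagger R$ for some skeleton in the list. With arbitrary generalized inverses the corresponding number is one. Moreover, Theorem \ref{THM:Large} below shows that $O(\log r/\log\log r)$ skeletons of size at most $1.01r$ then suffice.

\begin{theorem}\label{THM:MP}
As $r\to\infty$,
\[
\left(\tfrac1{24}-o(1)\right)r\;\leq\;\kappa^\dagger(r)\;\leq\;\left(\tfrac12+o(1)\right)r.
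\]
The lower bound holds for a binary matrix that has rank $r$ over every field.
\end{theorem}

\begin{proof}
The upper bound of Theorem \ref{THM:Matrix} used each core only over fields where it is invertible, so it applies here too.

For the lower bound we construct blocks with isotropic kernels. Let $N\geq2$ be squarefree, with $N<B^m$ and $2\leq B\leq\sqrt m$. Modulo any prime, $-1$ is a sum of two squares. By the Chinese remainder theorem there are integers $0\leq\alpha,\beta<N$ with $1+\alpha^2+\beta^2\equiv0\pmod N$. Let $\alpha_j$ and $\beta_j$ be their digits in base $B$. Enlarge the matrix $H$ of \eqref{EQN:H} to a matrix $S$ of order $m+2$ by adding variables $x_m,x_{m+1}$ and the rows
\[
(Sx)_m=x_m-\sum_{j<m}\alpha_jx_j,\qquad(Sx)_{m+1}=x_{m+1}-\sum_{j<m}\beta_jx_j.
\]
Apply Lemma \ref{LEM:Binary} with five classes, giving each new row its own class. Put $M=\widehat S$ and
\[
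v=(1,B,\dots,B^{m-1},\alpha,\beta)^T,\qquad u=\begin{bmatrix}v\\-Yv\end{bmatrix}.
\]
Then $Mu=-Ne_0$.

Over any field, the common kernel of the rows of $M$ other than row $0$ is spanned by $u$. Indeed, the last $\ell$ rows force a vector in this kernel to have the form $(x,-Yx)$, and the remaining rows then force $x=x_0v$. It follows that $M$ is an $(N,1)$-block with $Z=e_0$. It also follows that the matrix $K$ obtained from $M$ by replacing row $0$ with $e_0^T$ is invertible over every field, and that $Ku=e_0$. Consequently
\[
M^*=\begin{bmatrix}M&0&0\\ e_0e_m^T&K&0\\ e_0e_{m+1}^T&0&K\end{bmatrix}
\]
is an $(N,1)$-block. For $p\mid N$, its kernel over $\F_p$ is spanned by $z=(u,-\alpha u,-\beta u)$, and
\[
z^Tz=(1+\alpha^2+\beta^2)\,u^Tu=0.
\]
The order of $M^*$ is at most $3(m+2+10B\sqrt{m+2})$.

Now take $h=\lfloor\sqrt{(1-\eps)r/24}\rfloor$, an array of the first $h^2$ primes, and the parameters \eqref{EQN:Param}. Each new block has order at most $(12+o(1))h$. For large $r$, Lemma \ref{LEM:Grid} therefore applies with $\rho=r$ and $a=1$. For every prime $p$ of the array, the kernels over $\F_p$ of the matrix $A$ in \eqref{EQN:A} and of $A^T$ are each spanned by an isotropic vector.

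Suppose that a skeleton $(I,J)$ serves such a prime $p$, and that $U^\dagger$ exists over $\F_p$. If $J$ contains every column, then $\ker U=\ker A$ is spanned by an isotropic vector $z$. Thus $z\in(\ker U)^\perp$, so $z=U^Tx$ for some $x$. This gives the contradiction
\[
0=U^\dagger Uz=(U^\dagger U)^TU^Tx=(UU^\dagger U)^Tx=z.
\]
Hence $J$ omits a column, and by transposition $I$ omits a row. The skeleton has size at most $r$, so it serves no other prime of the array. At least $h^2$ skeletons are therefore needed.
\end{proof}

\section{Covers of Tensors and the Effect of Oversampling}\label{SEC:Tensor}

We now allow any number of modes and larger cores. Matrices are the case $n=2$.

\subsection{Chidori skeletons}

Let $\T\in\F^{d_1\times\cdots\times d_n}$. Its $i$-th unfolding $\T_{(i)}$ is the matrix whose rows are indexed by the $i$-th coordinate and whose columns are indexed by the remaining coordinates. The ranks of the unfoldings form the multilinear rank. The mode product is defined by $(\T\times_iV)_{(i)}=V\T_{(i)}$, and products in different modes commute.

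A \emph{skeleton} of $\T$ is a tuple $(I_1,\dots,I_n)$ of index sets, one for each mode, and its \emph{size} is $\max_i|I_i|$. Let $\mathcal R=\T(I_1,\dots,I_n)$ and $U_i=\mathcal R_{(i)}$. Let $C_i$ be the $i$-th unfolding of $\T(I_1,\dots,I_{i-1},:,I_{i+1},\dots,I_n)$. The skeleton is \emph{exact} if the Chidori decomposition
\[
\T=\mathcal R\times_1(C_1U_1^\sim)\times_2\cdots\times_n(C_nU_n^\sim)
\]
holds. By \cite[Theorem 4.2]{Hamm}, over any field and for any choice of the generalized inverses, this happens if and only if $\rank U_i=\rank\T_{(i)}$ for all $i$.

We need to test exactness one mode at a time. The sufficiency of the following test is proved in \cite{Hamm} for the real and complex fields and left open there for other fields. The usual elementary construction of a Tucker decomposition supplies it, since no orthogonality is needed.

\begin{lemma}\label{LEM:Modewise}
Over any field, a skeleton is exact if and only if $\rank\T_{(i)}(I_i,:)=\rank\T_{(i)}$ for all $i$.
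\end{lemma}

\begin{proof}
The condition is necessary because $U_i$ is a submatrix of $\T_{(i)}(I_i,:)$. Suppose that it holds, and let $P_i$ be the matrix that selects the rows in $I_i$. There are matrices $V_i$ with $\T_{(i)}=V_iP_i\T_{(i)}$, that is, $\T=\T\times_i(V_iP_i)$. Applying these identities in turn gives $\T=\mathcal R\times_1V_1\times_2\cdots\times_nV_n$. A mode product multiplies each unfolding by a matrix on the left or on the right, so it cannot increase its rank. Hence $\rank\T_{(i)}\leq\rank U_i$, and equality follows.
\end{proof}

Covers and served primes are defined for binary tensors as they were for matrices. Let $\kappa_n(r,s)$ be the least $t$ such that every binary tensor with $n$ modes, all of whose unfoldings have rational rank at most $r$, has a cover by at most $t$ skeletons of size at most $s$.

\subsection{The length of a cover}

We write $f\asymp g$ when $f/g$ lies between two positive constants.

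\begin{theorem}\label{THM:Small}
Let $r$ be sufficiently large, let $a$ be an integer with $1\leq a\leq r/100$, and put $W=(r\log r)/a$. If $n\geq2$ and $\log(nW)\leq W/2000$, then
\[
\kappa_n(r,r+a-1)\asymp\frac{\sqrt n\,W}{\log(nW)},
\]
with absolute constants. In particular, for each fixed $c>0$, we have $\kappa_n(r,r)\asymp r\sqrt n$ for large $r$ and $2\leq n\leq r^c$, with constants depending on $c$.
\end{theorem}

\begin{theorem}\label{THM:Large}
Fix a nonintegral $\lambda>1$, and let $k=\lceil\lambda\rceil$. If $r$ is sufficiently large in terms of $\lambda$ and $2\leq n\leq r^{1/(10k)}$, then
\[
\kappa_n(r,\lfloor\lambda r\rfloor)\asymp\frac{n^{1/k}\log r}{\log(n\log r)},
\]
with constants depending only on $\lambda$.
\end{theorem}

In both theorems, the lower bound holds for a tensor whose multilinear rank is the same over every field. Both upper bounds come from the next proposition.

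\begin{proposition}\label{PROP:Upper}
Let $n,r,k\geq2$ and $a\geq1$ be integers. Put $s=(k-1)r+a-1$ and $y=n^{1/k}(r\log r)/a$. If $y\geq2$, then $\kappa_n(r,s)\leq5y/\log y$.
\end{proposition}

\begin{proof}
Let $\T$ be a binary tensor whose unfoldings have rational rank at most $r$. For a set $I$ of rows of $\T_{(i)}$ and a prime $p$, define the deficiency
\[
\delta_i(I,p)=\rank_p\T_{(i)}-\rank_p\T_{(i)}(I,:).
\]
Suppose that $I$ contains a rational row basis. Then these rows contain a rationally nonsingular submatrix $U$ whose order is the rational rank of $\T_{(i)}$. The nullity of $U$ over $\F_p$ is at least $\delta_i(I,p)$, so $p^{\delta_i(I,p)}$ divides $\det U$, by the Smith normal form. Hadamard's inequality gives
\begin{equation}\label{EQN:Budget}
\frac1a\sum_{p>y}\delta_i(I,p)\leq\sigma:=\frac{r\log r}{2a\log y}.
\end{equation}

For each $i$, fix a rational row basis $D_i$ of $\T_{(i)}$. Rows that are independent over $\F_p$ are independent over $\Q$. Thus for each prime $p$ we may also choose a rational row basis $D_i(p)$ with $\delta_i(D_i(p),p)=0$. By Lemma \ref{LEM:Modewise}, the skeleton $(D_i(p))_i$ serves $p$. The skeleton $(D_i)_i$ is exact in characteristic zero and serves all but finitely many primes. Start the cover with $(D_i)_i$ and with $(D_i(p))_i$ for every $p\leq y$. Let $\mathcal P$ be the finite set of primes not yet served.

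Call $\Pi\subset\mathcal P$ \emph{compatible} if one skeleton of size at most $s$ serves all its members. Sets with at most one element are compatible. We will partition $\mathcal P$ into few compatible sets, using a weight on $k$-tuples that detects incompatibility.

For $1\leq j<k$, put $D_i(p_1,\dots,p_j)=D_i(p_1)\cup\dots\cup D_i(p_j)$. For $j=0$, this symbol means $D_i$. Each of these sets contains a rational row basis and has at most $(k-1)r$ elements. Define
\[
w(p_1,\dots,p_k)=\sum_{i=1}^n\prod_{j=1}^k\frac{\delta_i\big(D_i(p_1,\dots,p_{j-1}),p_j\big)}{a}.
\]
This weight vanishes unless $p_1,\dots,p_k$ are distinct. Summing over $p_k$, then over $p_{k-1}$, and so on, and using \eqref{EQN:Budget} at each step, we find that the total weight of $\mathcal P^k$ is at most $n\sigma^k$.

Suppose that $\Pi$ is incompatible. By Lemma \ref{LEM:Modewise}, there is a mode $i$ in which no set of at most $s$ rows has deficiency zero for all $p\in\Pi$. In this mode,
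\[
\sum_{p\in\Pi}\delta_i(I,p)\geq a\qquad\text{whenever }|I|\leq(k-1)r,
\]
since otherwise we could add $\delta_i(I,p)$ suitable rows for each $p$ and obtain such a set. Summing in the same order as before shows that $\Pi^k$ has weight at least one.

Put $x=n^{1/k}\sigma=y/(2\log y)$. Color the primes in $\mathcal P$ independently and uniformly with $\lceil x\rceil$ colors. The expected weight of the monochromatic tuples is at most $x^k/\lceil x\rceil^{k-1}\leq x$. Fix a coloring for which this weight is at most $x$. From each color class, repeatedly remove a minimal incompatible subset until what remains is compatible. The removed sets are disjoint and each carries weight at least one, so there are at most $x$ of them in all. By minimality, each is the union of a singleton and a compatible set.

We have partitioned $\mathcal P$ into at most $\lceil x\rceil+2x\leq3x+1$ compatible sets. Since $y/\log y\geq e$, the whole cover has length at most
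\[
1+\frac{2y}{\log y}+\frac{3y}{2\log y}+1\leq\frac{5y}{\log y}.\qedhere
\]
\end{proof}

\subsection{Two more constructions}

The following lemma turns matrix examples into tensor examples by assigning different sets of primes to different pairs of modes.

\begin{lemma}\label{LEM:Modes}
Let $n,k\geq2$, $s\geq r\geq2$, and $\tau\geq1$ be integers. Suppose that for every set $\Pi$ of $k\tau$ primes not exceeding $(kn\tau/2)^2$, there is a binary matrix of rank $r-1$ over every field, none of whose skeletons of size at most $s-1$ serves $k$ primes of $\Pi$. Then
\[
\kappa_n(r,s)\geq\frac{n^{1/k}\tau}{3k},
\]
and this bound holds for a tensor whose multilinear rank does not depend on the field.
\end{lemma}

\begin{proof}
Let $\mu=\max\{k,\lfloor(n/2)^{1/k}\rfloor\}$ and $b=\binom\mu k$. Then $n^{1/k}/3\leq\mu\leq kn/2$ and $2b\leq n$. Divide the first $\mu\tau$ primes into $\mu$ groups of size $\tau$. These primes are at most $(kn\tau/2)^2$. Let $\Pi_1,\dots,\Pi_b$ be the unions of $k$ groups, and let $A_1,\dots,A_b$ be the matrices that the hypothesis provides for them.

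For $j\leq b$, index mode $2j-1$ by the rows of $A_j$ together with a new index $0$. Index mode $2j$ by the columns of $A_j$ together with $0$. Any further mode has only the index $0$. Define
\[
\T(x_1,\dots,x_n)=\begin{cases}
1&\text{if every }x_i\text{ is }0,\\
A_j(x_{2j-1},x_{2j})&\text{if exactly }x_{2j-1}\text{ and }x_{2j}\text{ are nonzero},\\
0&\text{otherwise.}
\end{cases}
\]
Apart from zero columns and repetitions of the column $e_0$, the unfoldings in modes $2j-1$ and $2j$ are $(1)\oplus A_j$ and $(1)\oplus A_j^T$, up to the order of the columns. They have rank $r$ over every field, and any further unfolding has rank one.

By Lemma \ref{LEM:Modewise}, an exact skeleton of $\T$ has $0\in I_{2j-1}\cap I_{2j}$, and deleting $0$ from these two sets leaves a skeleton of $A_j$ that is exact over the same field. Any $k$ of our primes lie in some $\Pi_j$. Hence a skeleton of $\T$ of size at most $s$ serves fewer than $k$ of them, and a cover needs at least $\mu\tau/k$ skeletons.
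\end{proof}

For large amounts of oversampling, we need each prime to demand many columns of its own.

\begin{lemma}\label{LEM:Selector}
Let $\Pi$ be a nonempty finite set of primes with product $P$, and let $\rho\geq P^2$ be an integer. There is a binary matrix $E$ with at most $\rho+2P\sqrt\rho$ rows and with full row rank over every field, such that any skeleton of $E$ serving $k$ primes of $\Pi$ has at least $k\rho$ columns.
\end{lemma}

\begin{proof}
Form $S$ by placing the matrices $-(P/p)\Id_\rho$, $p\in\Pi$, side by side. Apply Lemma \ref{LEM:Binary} with $B=P$ and one class, and let $E=\widehat S$. The numbers $P/p$ have greatest common divisor one, so $S$ has full row rank over every field. By \eqref{EQN:Reduce}, so does $E$. Over $\F_p$, the first $\rho$ rows of the right side of \eqref{EQN:Reduce} vanish outside the $\rho$ columns belonging to $p$. A skeleton serving $p$ must therefore contain all these columns.
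\end{proof}

\subsection{Proofs of Theorems \ref{THM:Small} and \ref{THM:Large}}

\begin{proof}[Proof of Theorem \ref{THM:Small}]
Put $L=\log(nW)$, so that $L\geq1$. Proposition \ref{PROP:Upper} with $k=2$ has $y=\sqrt n\,W$ and $\log y\geq L/2$. It gives the upper bound $10\sqrt n\,W/L$.

For the lower bound we use Lemma \ref{LEM:Modes} with $k=2$, $s=r+a-1$, and an integer $\tau$ satisfying
\begin{equation}\label{EQN:Tau}
\frac W{4000L}\leq\tau\leq W.
\end{equation}
The primes in that lemma are then at most $(nW)^2=e^{2L}$. Given a set $\Pi$ of $2\tau$ such primes, we must find a binary matrix of rank $r-1$ over every field, none of whose skeletons of size less than $r-1+a$ serves two primes of $\Pi$. There are two cases.

\emph{Case 1: $a\leq rL/\log r$.} Let $h=2\lfloor\sqrt{W/(2000L)}\rfloor$ and $\tau=h^2/2$. Since $W\geq2000L$,
\[
\frac W{2000L}\leq h^2\leq\frac W{500L}.
\]
This implies \eqref{EQN:Tau}. It also gives $(ah)^2\leq ar\log r/(500L)\leq r^2/500$, so $ah\leq r/22$. Set
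\[
m=\left\lfloor\frac{r-1}{14ah}\right\rfloor,\qquad B=\lfloor\sqrt{am}\rfloor.
\]
For large $r$ we have $m\geq1$ and $m\geq r/(30ah)$. Since $h\leq\sqrt{r\log r}/22$, it follows that $am\geq\frac12\sqrt{r/\log r}$, and hence that $B\geq r^{1/5}$. Therefore
\[
m\log B\geq\frac W{150h}>2hL.
\]
Arrange $\Pi$ in an $h\times h$ array. Each row or column product $N$ satisfies $N\leq e^{2hL}<B^m$, so Lemma \ref{LEM:Block} gives an $(N,a)$-block of order at most $7am$. The $2h$ orders sum to at most $14ahm\leq r-1$. Lemma \ref{LEM:Grid} with $\rho=r-1$ gives the required matrix.

\emph{Case 2: $a>rL/\log r$.} Here $a>r/\log r$ and $L<(\log r)/100$. Let
\[
h=\left\lfloor\frac r{20a}\right\rfloor,\qquad q=2\left\lfloor\frac{\log r}{12L}\right\rfloor,\qquad\tau=\frac{hq}2.
\]
Both floors are positive, so $W/(960L)\leq\tau\leq W/(240L)$, and \eqref{EQN:Tau} holds. Divide $\Pi$ into $h$ groups of $q$ primes. For large $r$, their products satisfy
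\[
N_g\leq e^{2qL}\leq r^{1/3}<\lfloor\sqrt a\rfloor.
\]
Lemma \ref{LEM:Block}, with $m=1$ and $B=\lfloor\sqrt a\rfloor$, gives $(N_g,a)$-blocks of order at most $7a$. Form $G$ from them as in Lemma \ref{LEM:Separate}. Apply Lemma \ref{LEM:Selector} to the $g$-th group with $\rho=2a$, obtaining a matrix $E_g$ of rank at most $2a+2r^{1/3}\sqrt{2a}\leq3a$. Since $10ah\leq r/2$, we can choose the identity summand so that
\[
A=G\oplus E_1^T\oplus\dots\oplus E_h^T\oplus\Id
\]
has rank $r-1$ over every field. It then has $r-1+a$ columns.

Suppose that a skeleton of size less than $r-1+a$ serves two primes of $\Pi$. It omits a column, so by Lemma \ref{LEM:Separate} both primes lie in one group $g$. By Lemma \ref{LEM:Selector}, it contains at least $4a\geq\rank E_g+a$ rows of $E_g^T$. From every other summand it contains at least as many rows as the rank of that summand. It therefore has at least $r-1+a$ rows, a contradiction.

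Finally, if $a=1$ and $n\leq r^c$, then $W=r\log r$ and $L\asymp\log r$, which gives the last assertion of the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Large}]
Put $s=\lfloor\lambda r\rfloor$ and $L=\log(n\log r)$. The integer $a=s-(k-1)r+1$ satisfies $(\lambda-k+1)r\leq a\leq r$. In Proposition \ref{PROP:Upper} we therefore have
\[
y\leq\frac{n^{1/k}\log r}{\lambda-k+1},\qquad\log y\geq\frac Lk,
\]
which proves the upper bound.

For the lower bound, let $\tau=\lfloor(\log r)/(9kL)\rfloor$. The restriction on $n$ ensures that $\tau\geq1$ for large $r$, so $\tau\geq(\log r)/(18kL)$. For large $r$ we also have $(kn\tau/2)^2\leq e^{3L}$. Any set $\Pi$ as in Lemma \ref{LEM:Modes} thus has product $P\leq e^{3k\tau L}\leq r^{1/3}$.

Apply Lemma \ref{LEM:Selector} with $\rho=\lfloor\lambda r/k\rfloor+1$. The resulting matrix has rank at most $\lambda r/k+O(r^{5/6})$. As $\lambda<k$, this is at most $r-1$ for large $r$. Add an identity summand to make the rank exactly $r-1$. A skeleton serving $k$ primes of $\Pi$ has at least $k\rho>s$ columns. Lemma \ref{LEM:Modes} now gives
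\[
\kappa_n(r,s)\geq\frac{n^{1/k}\log r}{54k^2L}.\qedhere
\]
\end{proof}

Two questions remain. We do not know whether $\kappa_2(r,r)/r$ has a limit, or where in $[\frac18,\frac12]$ it would lie. We also have not determined the order of $\kappa_n(r,\lambda r)$ for growing $n$ at the integers $\lambda\geq2$, where the exponent in Theorem \ref{THM:Large} changes.

\begin{thebibliography}{99}

\bibitem{AADO}
I.~Aliev, G.~Averkov, J.~A. De~Loera, and T.~Oertel, \emph{Sparse representation of vectors in lattices and semigroups}, Math. Program. \textbf{192} (2022), 519--546. See also arXiv:1912.09763.

\bibitem{AV}
N.~Alon and V.~H. Vu, \emph{Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs}, J. Combin. Theory Ser. A \textbf{79} (1997), 133--160.

\bibitem{Bruck}
R.~H. Bruck, \emph{Finite nets. II. Uniqueness and imbedding}, Pacific J. Math. \textbf{13} (1963), 421--457.

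\bibitem{CHHN}
H.~Cai, K.~Hamm, L.~Huang, and D.~Needell, \emph{Mode-wise tensor decompositions: Multi-dimensional generalizations of CUR decompositions}, J. Mach. Learn. Res. \textbf{22} (2021). arXiv:2103.11037.

\bibitem{DL}
Y.~Dubey and S.~Liu, \emph{On the smallest support size of integer solutions to linear equations}, arXiv:2307.08826.

\bibitem{GTZ}
S.~A. Goreinov, E.~E. Tyrtyshnikov, and N.~L. Zamarashkin, \emph{A theory of pseudoskeleton approximations}, Linear Algebra Appl. \textbf{261} (1997), 1--21.

\bibitem{Hamm}
K.~Hamm, \emph{Generalized pseudoskeleton decompositions}, arXiv:2206.14905.

\bibitem{HH}
K.~Hamm and L.~Huang, \emph{Perspectives on CUR decompositions}, Appl. Comput. Harmon. Anal. \textbf{48} (2020), 1088--1099.

\bibitem{Pearl}
M.~H. Pearl, \emph{Generalized inverses of matrices with entries taken from an arbitrary field}, Linear Algebra Appl. \textbf{1} (1968), 571--587.

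\bibitem{Den}
\emph{Positive discrepancy and the denominators of binary matrices}, preprint, 2026, arXiv:2612.28495.

\bibitem{RS}
J.~B. Rosser and L.~Schoenfeld, \emph{Approximate formulas for some functions of prime numbers}, Illinois J. Math. \textbf{6} (1962), 64--94.

\bibitem{Shah}
R.~Shah, \emph{Determinants of binary matrices achieve every integral value in $\Omega(2^n/n)$}, Linear Algebra Appl. \textbf{645} (2022), 229--236.

\end{thebibliography}

\end{document}
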